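# The optimal probability of weak recovery in non-adaptive group testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider binary non-adaptive group testing with $d=n^{\beta+o(1)}$ defective items out of $n$. We determine, up to a factor $1+o(1)$, the smallest failure probability attainable by any design with $N$ tests. The formula holds for all $0<\beta<1$ and all positive rates below the counting bound, apart from finitely many rates for each $\beta$. For $\beta>0.409\ldots$, $\beta\ne1/2$, it shows that the optimal success probability follows a Gumbel law in a window of order $d$ tests. The position of this window has an extra term of order $d\log\log d$ when $\beta<1/2$. The optimum is attained by random constant-column-weight designs and, for $\beta>1/2$, by explicit nearly doubly regular designs. For $\beta>1/2$ we also find the cost of a fixed number of lies.

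## 1 Introduction

Suppose that an unknown set $T$ of defective items is to be found among $n$ items. A design $D_N=\{X_1,\dots,X_N\}$ is a list of $N$ groups of items, called tests. We work in the following setting.

1. The set $T$ is uniformly distributed over the sets of size $d$.
2. The design is non-adaptive and otherwise arbitrary.
3. A test $X$ is positive if $X\cap T\ne\emptyset$ and negative otherwise.
4. Up to $L$ results may be wrong (lies). The main case is $L=0$.
5. We require weak recovery: $T$ must be identified with probability $1-\gamma$.

Noonan and Zhigljavsky [14] looked for one relation connecting $n$, $d$, $N$ and $\gamma$. For fixed $d$, they used random constant-row-weight designs to obtain an existence bound close to $d\log_2n+d\log_2(d/\gamma)$. They stressed that such expansions are of little use without their lower-order terms, which their method does not supply for $d=n^\beta$. They also found numerically that nearly doubly regular designs with large Hamming distances outperform their random designs. This leaves two questions. What is the relation for the best design? Which designs attain it?

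The leading term is known. Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick [6, 7] proved that, for $d\sim n^\beta$ and fixed $\gamma$, the optimal number of tests is
$$
(1+o(1))\max\Big\{d\log_2\frac nd,\ \frac{d\ln d}{\ln^22}\Big\}. \tag{1.1}
$$
The second expression is the larger one when $\beta>\beta_0=\ln2/(1+\ln2)=0.409\ldots$. Bay, Price and Scarlett [4] extended this result to all sparsity regimes and asked how the number of tests depends on a vanishing error probability. First-order bounds for particular decoders are available for near-constant-column-weight designs [10], doubly regular designs [13, 16] and Kautz–Singleton designs [11, 17]. See [3] for a survey. The error term in (1.1) hides all dependence on $\gamma$.

Put
$$
\Delta=\frac{N\ln2}{d},\qquad \mu_k=d\,2^{-\Delta}\,\frac{\Delta^k}{k!}. \tag{1.2}
$$
This paper proves the following.

(a) The optimal failure probability is $(1+o(1))(1-e^{-\mu_k})$, where $k$ is an explicit integer determined by the sparsity and the rate (Theorem 1).

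(b) For fixed $\gamma$ and $\beta>\beta_0$, $\beta\ne1/2$, the optimal number of tests is
$$
\frac d{\ln^22}\Big[\ln d+\mathbf 1_{\{\beta<1/2\}}\ln\log_2d-\ln\ln\frac1{1-\gamma}+o(1)\Big]
$$
(Corollary 1). For $d=1000$ and $\gamma=0.01$, the term containing $\gamma$ is two thirds of the leading term.

(c) For $\beta>1/2$, every nearly doubly regular design with the right weights, in which two items share at most one test, is asymptotically optimal (Theorem 4).

The main work is a lower bound valid for all designs. It starts from two known ideas: bounding the probability that an item is hidden by a correlation inequality [1, 13], and passing to a small subpopulation [7]. Those arguments keep only a sparse set of independent failures, and so lose an unbounded factor. A sharp bound must exclude designs whose failures occur in clusters. We do this with two refinements of the Harris inequality, Lemmas 2 and 3.

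The rest of the paper is arranged as follows. Section 2 states the main theorem and the auxiliary results. Section 3 proves the lower bound. Section 4 analyses random and quasi-random designs. Section 5 completes the proof and derives the expansions. Appendix A contains the proofs of the correlation inequalities.

## 2 The optimal failure probability and auxiliary results

### 2.1 Problem statement

Let $F_T\in\{0,1\}^N$ be the vector of correct test results, and let $d_H$ be the Hamming distance. A *competitor* of $T$ is a set $T'\ne T$ with $|T'|\le d$ and $d_H(F_T,F_{T'})\le2L$. In the terminology of [14], $T$ is uniquely identified among the sets of at most $d$ items exactly when it has no competitor. We study two quantities:

- $\gamma_L$ is the minimum, over all designs with $N$ tests, of the probability that $T$ has a competitor.
- $\gamma_{\rm dec}$ is the minimum error probability over all such designs and all decoders that know $d$, when there are no lies.

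Clearly $\gamma_{\rm dec}\le\gamma_0$. The optimal probability that $T$ is not separated from the other sets of size exactly $d$ lies between these two numbers.

Throughout, $n\to\infty$ and
$$
d=n^{\beta+o(1)},\qquad N=(c+o(1))\,d\log_2n,\qquad 0<\beta<1,\quad c>1-\beta. \tag{2.1}
$$
The last condition says that $N$ exceeds the counting bound $\log_2\binom nd$ by a constant factor. Then $\Delta\sim c\ln n$ and
$$
n2^{-\Delta}=d^{\kappa+o(1)},\qquad\text{where}\quad \kappa=\frac{1-c\ln2}{\beta}.
$$
A probability is *negligible* if it is smaller than every fixed negative power of $n$. Such a probability is $o(1-e^{-\mu_k})$ for every fixed $k$.

**Theorem 1.** *Assume (2.1).*

*(a) If $\kappa<1$, then $\gamma_L\sim1-e^{-\mu_{2L}}$ for every fixed $L\ge0$.*

*(b) If $k<\kappa<k+1$ for an integer $k\ge0$, then $\gamma_0\sim\gamma_{\rm dec}\sim1-e^{-\mu_k}$.*

### 2.2 Private tests

A test $X$ is *private* for $a\in T$ if $X\cap T=\{a\}$. An item of $T$ is *$k$-weak* if it has at most $k$ private tests. The following count resembles the own-subset argument for cover-free families [8]. It explains the role of $\kappa$.

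**Lemma 1.** *Let $\mathcal S$ be a family of $d$-sets with pairwise different result vectors. Then*
$$
\Pr\{T\in\mathcal S\text{ and }T\text{ has a }k\text{-weak item}\}\le\frac d{n-d+1}\sum_{j=0}^k\binom Nj .
$$

**Proof.** If $a$ is $k$-weak, then $T\setminus\{a\}$ and the list of private tests of $a$ determine $F_T$. Hence they determine $T$ within $\mathcal S$. There are at most $\binom n{d-1}\sum_{j\le k}\binom Nj$ such descriptions. $\Box$

### 2.3 Correlation inequalities

Let $S$ be a *$p$-random* subset of a finite set: each element is included independently with probability $p\in(0,1)$. We say that $S$ *hits* $X$ if $S\cap X\ne\emptyset$.

We use two standard results. The Harris inequality [9] says that, under a product measure, increasing events are positively correlated, and so are decreasing events. McDiarmid's inequality [12] concerns a function of $m$ independent variables, each of which can change its value by at most $h$. It says that a deviation of at least $t$ from the mean has probability at most $2\exp(-2t^2/(mh^2))$.

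The first lemma preserves the Harris lower bound while avoiding an unwanted increasing event.

**Lemma 2.** *Let $X_1,\dots,X_r$ be non-empty sets, and let $I$ and $G$ be increasing families of sets. Let $z_t$ be uniform in $X_t$, with $S,z_1,\dots,z_r$ independent. Then*
$$
\Pr\{S\in I\setminus G,\ S\text{ hits every }X_t\}\ \ge\ \Pr\{S\in I,\ S\cup\{z_1,\dots,z_r\}\notin G\}\prod_{t=1}^r\Pr\{S\text{ hits }X_t\}.
$$

The second says that the Harris bound is nearly sharp only for nearly disjoint sets.

**Lemma 3.** *There are absolute constants $\delta_0,C>0$ with the following property. Let $p\le\delta_0$, and suppose that $S$ misses $X_t$ with probability $q_t$, where $|q_t-\frac12|\le\delta_0$. Assume that*
$$
\Pr\{S\text{ hits every }X_t\}\le e^\rho\prod_t(1-q_t).
$$
*If $\nu(x)$ is the number of sets $X_t$ containing $x$, then*
$$
\max_x\nu(x)\le C\big(\rho+\ln(1/p)\big),\qquad p\sum_{x:\,\nu(x)\ge2}\nu(x)\le C\rho .
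$$

The third is implicit in the Boppana–Spencer proof of Janson's inequality [5]; see also [15].

**Lemma 4.** *Let $E_a$ be finitely many increasing events, with $E_a$ determined by $S\cap\Gamma_a$. Write $b\sim a$ if $b\ne a$ and $\Gamma_a\cap\Gamma_b\ne\emptyset$. Put $E_a^*=E_a\setminus\bigcup_{b\sim a}E_b$. Then*
$$
\Pr\{\text{no }E_a\text{ occurs}\}\le\exp\Big(-\sum_a\Pr(E_a^*)\Big).
$$

Lemmas 2–4 are proved in Appendix A.

## 3 Derivation of a lower bound for an arbitrary design

**Theorem 2.** *Assume (2.1) and fix $k\ge0$. Uniformly over all designs with $N$ tests,*
$$
\Pr\{T\text{ has a }k\text{-weak item}\}\ge(1-o(1))(1-e^{-\mu_k}).
$$

The proof occupies this section. We fix a small $\delta>0$ and let it tend to zero at the end. Implied constants may depend on $\delta$ and $k$, except that those in $O(\delta)$ depend only on $k$.

### 3.1 Reduction to small tests

Put $p=\Delta^{-3}$. Choose a uniformly random set $A$ of $\lfloor(1-\Delta^{-2})d/p\rfloor$ items, and let $S$ be a $p$-random subset of $A$. Given its size, $S$ is uniform, and the event $|S|>d$ is negligible. We may therefore couple $S$ and $T$ so that $S\subset T$ outside a negligible event. An item that is $k$-weak in a subset of $T$ is also $k$-weak in $T$.

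Now fix $A$ and intersect every test with it. All estimates below are uniform in $A$. Make three deletions.

1. Delete the tests with more than $\Delta^5$ items. Outside a negligible event, each of them contains two elements of $S$, and so is private for no item of $T$.
2. Delete the items that lie in more than $\Delta^5$ of the remaining tests. There are at most $N$ such items.
3. While some test has exactly one item, delete that item. This happens at most $N$ times. Then discard the empty tests.

Keep the notation $A$ and $S$ for what remains, and put $m=|A|$. Then $pm=(1+O(\Delta^{-2}))d$. Every test has between $2$ and $\Delta^5$ items, and every item lies in at most $\Delta^5$ tests.

Let $E_a$ be the event that $a\in S$ and $a$ is $k$-weak in $S$. It suffices to bound $\Pr(\bigcup_aE_a)$ from below. The event $E_a$ is increasing. It is determined by $S\cap\Gamma_a$, where $\Gamma_a$ consists of $a$ and the items sharing a test with it. Each $a$ has at most $\Delta^{20}-1$ neighbours $b\sim a$.

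### 3.2 Structure of a design with few weak items

Define
$$
q_X=(1-p)^{|X|-1},\qquad w_X=-\ln(1-q_X),\qquad W_a=\sum_{X\ni a}w_X,\qquad W=\Delta\ln2 .
$$
Call $X$ *balanced* if $|q_X-\frac12|\le\delta$. In that case $p|X|=\ln2+O(\delta)$. Let $N'$ be the number of unbalanced tests.

The function $\ln q\,\ln(1-q)$ tends to zero at $0$ and $1$, and has its unique maximum $\ln^22$ at $q=\frac12$. Also $p|X|\le p-\ln q_X$ and $w_X\le\ln(1/p)$. Since $\sum_aW_a=\sum_X|X|w_X$ and $N\ln^22=dW$, there is $\eta_\delta>0$ such that
$$
\sum_{a\in A}(W_a-W)\le o(m)-\eta_\delta N'/p. \tag{3.1}
$$

Let $C_a$ be the event that $S$ hits $X\setminus\{a\}$ for every test $X\ni a$. By the Harris inequality, $\Pr(C_a)\ge e^{-W_a}$. Also $\Pr(E_a)\ge p\Pr(C_a)$.

The items can be divided into at most $\Delta^{20}$ classes, none containing two neighbours. Within a class the events $E_a$ are independent. If $p\sum_a\Pr(C_a)\ge\Delta^{20}\mu_k$, then one class already gives $\Pr(\bigcup_aE_a)\ge1-e^{-\mu_k}$. We may therefore assume that
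$$
\sum_ae^{-W_a}\le\sum_a\Pr(C_a)\le mBe^{-W},\qquad B=\Delta^{k+21}. \tag{3.2}
$$
By Jensen's inequality, every non-empty $J\subset A$ satisfies
$$
\sum_{a\in J}(W-W_a)\le|J|\ln(Bm/|J|). \tag{3.3}
$$
Apply this with $J=\{a:W_a<W\}$ and combine it with (3.1). We obtain
$$
\sum_a|W_a-W|=O(m\ln\Delta),\qquad N'=O(d\ln\Delta). \tag{3.4}
$$

Call a test *heavy* if $p|X|>\ln^2\Delta$, and *exceptional* if it is neither heavy nor balanced. By (3.4), the exceptional tests have total size $O(m\ln^3\Delta)$.

Put $R=\Delta^{1/4}$. Call an item $a$ *typical* if it lies in at most $R$ exceptional tests and
$$
\Pr(C_a)\le\Delta Be^{-W},\qquad |W_a-W|\le R .
$$
By Markov's inequality, all but $O(m\Delta^{-1/5})$ items are typical.

Let $\mathcal B_a$ be the family of balanced tests containing $a$. For typical $a$, the heavy tests contribute $o(1)$ to $W_a$, and the exceptional tests contribute $O(R\ln\Delta)$. Hence $|\mathcal B_a|=(1+O(\delta))\Delta$.

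For any $\mathcal F\subset\mathcal B_a$, apply the Harris inequality to the tests of $a$ outside $\mathcal F$. For typical $a$ this gives
$$
\Pr\{S\text{ hits }X\setminus\{a\}\text{ for all }X\in\mathcal F\}\le\Pr(C_a)e^{W_a}\prod_{X\in\mathcal F}(1-q_X)\le e^{2R}\prod_{X\in\mathcal F}(1-q_X). \tag{3.5}
$$
For $x\ne a$, let $\nu_a(x)$ be the number of tests of $\mathcal B_a$ containing $x$. Lemma 3 and (3.5) show that, for typical $a$,
$$
\max_x\nu_a(x)=O(R),\qquad p\sum_x\nu_a(x)(\nu_a(x)-1)=O(R^2),\qquad p\sum_x\nu_a(x)^2=O(\Delta). \tag{3.6}
$$

We also need to exclude nearly equal rows. Call a balanced test $X$ *repeated* if some other balanced test $X'$ satisfies $|X\cap X'|\ge|X|/2$. Fix one such $X'$ for each repeated $X$.

By the middle bound in (3.6), a typical item lies in $X\cap X'$ for only $O(R^2)$ repeated tests $X$. Since $|\mathcal B_a|\le2W_a$, (3.4) shows that the sum of $|\mathcal B_a|$ over the atypical items is $O(m\Delta^{4/5})$. Consequently the repeated tests have total size $O(m\Delta^{4/5})$.

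Call an item *regular* if it is typical and lies in at most $\Delta/2$ repeated tests. Only $O(m\Delta^{-1/5})$ items are not regular. Apply (3.3) to them and use (3.1). The sum of $W_a-W$ over the regular items is then at most $o(m)$. Jensen's inequality gives
$$
p\sum_{a\text{ regular}}e^{-W_a}\ge(1-o(1))\,d\,2^{-\Delta}. \tag{3.7}
$$

### 3.3 Isolated weak items

We apply Lemma 4 to the regular items only. We shall show that, uniformly in regular $a$,
$$
\Pr(E_a^*)\ge(1-O(\delta))\,p\,e^{-W_a}\frac{\Delta^k}{k!}. \tag{3.8}
$$

Fix a regular item $a$, and write $X^\circ=X\setminus\{a\}$. Let $\mathcal L$ be the family of tests containing $a$ that are not heavy. For $X\in\mathcal B_a$ put
$$
\sigma_X=\sum_{Y\in\mathcal L\setminus\{X\}}\frac{|X^\circ\cap Y^\circ|}{|Y^\circ|}.
$$
By (3.6), the balanced tests $Y$ contribute $O(R^2)$ to $\sum_X\sigma_X$. Each of the at most $R$ exceptional tests contributes $O(R)$. So all but $O(R^3)=o(\Delta)$ tests of $\mathcal B_a$ satisfy $\sigma_X\le1/R$.

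Let $\mathcal K$ be a set of $k$ such tests. We estimate the probability that $E_a^*$ occurs with $\mathcal K$ as the exact set of private tests of $a$.

Put $V=\bigcup_{X\in\mathcal K}X^\circ$. The event $\{a\in S,\ S\cap V=\emptyset\}$ has probability at least $p\prod_{X\in\mathcal K}q_X$. Conditionally on it, $S'=S\setminus\{a\}$ is a $p$-random subset of $A\setminus(V\cup\{a\})$.

For $Y\in\mathcal L\setminus\mathcal K$, let $f_Y=|Y^\circ\cap V|/|Y^\circ|$. Then $\sum_Yf_Y\le k/R$, so the sets $Y^\circ\setminus V$ are non-empty. By concavity of $s\mapsto1-(1-p)^s$, the set $Y^\circ\setminus V$ is hit with probability at least $(1-f_Y)(1-q_Y)$.

Apply Lemma 2 to $S'$ and these sets, with the following increasing events:

- $I$: the set $S'$ hits every heavy test containing $a$.
- $G$: the configuration $S'\cup\{a\}$ belongs to $E_b$ for some regular $b\sim a$.

Since $p|V|=O(1)$, we have $\Pr(I)\ge1-\Delta^5e^{-\ln^2\Delta+O(1)}=1-o(1)$. Let $Z=\{z_Y\}$ be the set of added points in Lemma 2. The probability we are estimating is at least
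$$
p\,e^{-W_a}\prod_{X\in\mathcal K}\frac{q_X}{1-q_X}\,\Big(1-o(1)-\Pr\{S'\cup Z\in G\}\Big). \tag{3.9}
$$

It remains to show that $\Pr\{S'\cup Z\in G\}=o(1)$. Fix a regular $b\ne a$. Let $\mathcal C$ consist of the tests of $\mathcal B_b$ that are not repeated and do not contain $a$. By regularity and (3.6), $\Delta/3\le|\mathcal C|\le2\Delta$.

For $X\in\mathcal C$ and $Y\in\mathcal B_a\setminus\mathcal K$, let $\pi_{XY}=\Pr\{z_Y\in X\setminus\{b\}\}$. Since $X$ is not repeated, $\pi_{XY}\le2/3$. By (3.6) and the Cauchy–Schwarz inequality,
$$
\sum_{X,Y}\pi_{XY}=O\Big(p\sum_{x\ne a,b}\nu_a(x)\nu_b(x)\Big)=O(\Delta).
$$
Let $\xi$ count the tests $X\in\mathcal C$ for which $X\setminus\{b\}$ contains none of the points $z_Y$ with $Y$ balanced. Jensen's inequality gives
$$
\mathbb E\xi\ge\sum_{X\in\mathcal C}\exp\Big(-2\sum_Y\pi_{XY}\Big)\ge3\eta\Delta
$$
for a constant $\eta>0$. Changing one point $z_Y$ changes $\xi$ by $O(R)$. By McDiarmid's inequality, $\xi\ge2\eta\Delta$ with probability $1-e^{-\Omega(\sqrt\Delta)}$.

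The points $z_Y$ with $Y$ exceptional hit only $O(R^2)$ further sets $X\setminus\{b\}$. So, with the same probability, $Z\cup\{a\}$ misses at least $\eta\Delta$ of these sets. For $E_b$ to occur, $S'$ must hit all but at most $k$ of them. The set $S'$ is independent of $Z$ and is dominated by a $p$-random subset of $A$. By (3.5) for $b$, the probability of this is at most
$$
(2\Delta)^ke^{2R}(2/3)^{\eta\Delta-k}=e^{-\Omega(\Delta)}.
$$
Summing over the at most $\Delta^{20}$ neighbours $b$ gives $\Pr\{S'\cup Z\in G\}=o(1)$.

Different sets $\mathcal K$ give disjoint events, and there are at least $(1-O(\delta))\Delta^k/k!$ of them. Summing (3.9) proves (3.8). By (3.7),
$$
\sum_{a\text{ regular}}\Pr(E_a^*)\ge(1-O(\delta))\mu_k .
$$
Now use Lemma 4 and the inequality $1-e^{-t\mu}\ge t(1-e^{-\mu})$ for $0\le t\le1$. Letting $\delta\to0$ proves Theorem 2. $\Box$

## 4 Random and quasi-random designs

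Put $r=\lfloor\Delta\rfloor$ and $v=\lfloor N/r\rfloor$. Since $\ln q\,\ln(1-q)$ is stationary at $q=\frac12$, we have the implication
$$
-\ln q=\frac{rd}N\big(1+o(1/\Delta)\big)\quad\Longrightarrow\quad q=\tfrac12+O(1/\Delta),\quad(1-q)^r\sim2^{-\Delta}. \tag{4.1}
$$

### 4.1 Random constant-column-weight designs

Take $r$ layers of $v$ tests each. Put each item into one uniformly random test of each layer, making all choices independently.

**Theorem 3.** *Assume (2.1). Fix integers $k,L\ge0$ with $\kappa<k+1$, and put $K=k+2L$. For this random design, the probability that $T$ has a competitor is at most $(1+o(1))(1-e^{-\mu_K})$.*

**Proof.** Fix $T$. Passing to subsequences, we may assume that $\mu_K$ has a limit. The claim is trivial if the limit is infinite, so let it be finite. In particular, $\mu_0=O(1)$.

*Weak items.* The number of private tests of a defective item is binomial with parameters $r$ and $q=(1-1/v)^{d-1}$. By (4.1), the expected number of $K$-weak items is $(1+o(1))\mu_K$.

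In one layer, any $t$ specified defectives all have private tests with probability $q^t(1+O(1/d))$, for fixed $t$. By inclusion–exclusion, the joint law of the privacy indicators of $t$ defectives over all layers is within a factor $1+O(r/d)$ of the product law. So the $t$-th factorial moment of the number of $K$-weak items is $(1+o(1))\mu_K^t$.

It follows that a $K$-weak item exists with probability at most $(1+o(1))(1-e^{-\mu_K})$. Here we use Poisson convergence if the limit of $\mu_K$ is positive, and Markov's inequality if it is zero. It remains to show that the probability of a competitor and no $K$-weak item is $o(\mu_0)$. As in [6], we treat close and distant competitors separately.

*A concentration event.* Let $\mathcal R$ be the event that both of the following hold.

1. In each layer, the fraction of negative tests is within $d^{-1/3}$ of $q$.
2. For each $U\subset T$, the number of tests missing $T\setminus U$ is within $N\Delta^{-1/3}$ of $N2^{|U|/d-1}$.

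McDiarmid's inequality bounds the failure probability by $e^{-\Omega(d^{1/3})}$ for each layer and by $e^{-\Omega(d\Delta^{1/3})}$ for each $U$. So $\mathcal R$ fails with negligible probability.

For a competitor $T'$, put $U=T\setminus T'$, $J=T'\setminus T$, $\ell=|U|$ and $j=|J|$. Then $\ell\ge1$ and $j\le\ell$. Let $g$ be the number of tests that meet $U$ but miss $T\setminus U$. With at most $2L$ exceptions in total, $J$ must hit these $g$ tests and miss all negative tests. Fix a small $\varepsilon>0$.

*Close competitors: $\ell\le\varepsilon d$.* Put $x=3\ell/v<1$. Condition on the columns of $T$, assuming $\mathcal R$, and fix $U$ and $J$. Specify the $f_1$ negative tests that $J$ hits and the $f_2$ required tests that it misses, where $f_1+f_2\le2L$.

The columns of $J$ avoid all other negative tests with probability at most $(2\cdot2^{-\Delta})^j$. Given this, their entries are independent and uniform over at least $v/3$ tests in each layer. They then hit the prescribed tests with probability at most $x^{g+f_1-f_2}$. We have $Nx=O(\Delta\ell)$ and $g\le r\ell$. Summing over the exceptions, the pair $(U,J)$ gives a competitor with probability at most
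$$
(2\cdot2^{-\Delta})^j\,(C\Delta\ell)^{2L}\,x^{g-2L}. \tag{4.2}
$$
With $M=2n2^{-\Delta}$, the sum of the first factor over all $J$ is at most
$$
\sum_{j\le\ell}\frac{M^j}{j!}\le\Big(\frac{e(M+\ell)}{\ell}\Big)^\ell .
$$

Next we average $x^g$. Expose the columns of $T\setminus U$, and then those of $U$ one at a time. Then $g=g_1+\dots+g_\ell$, where $g_i$ counts the new tests hit at step $i$. If no item is $K$-weak, every $g_i$ exceeds $K$.

On $\mathcal R$, the fraction of empty tests in each layer before each step lies in $[q-d^{-1/3},2/3]$. Given any past with this property, $g_i=t$ has probability at most $C2^{-\Delta}(2\Delta)^t/t!$. Therefore
$$
\mathbb E\big[x^g;\ \mathcal R,\text{ no }K\text{-weak item}\big]\le\big(C2^{-\Delta}(2\Delta x)^{K+1}e^{2\Delta x}\big)^\ell .
$$
There are at most $(ed/\ell)^\ell$ sets $U$, and $x^{-2L}\le x^{-2L\ell}$. So competitors with a given $\ell$ contribute at most $B_\ell^{\,\ell}$, where
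$$
B_\ell=n^{O(\varepsilon)+o(1)}\,\mu_0\Big(\frac1d+\frac{M\ell^{k-1}}{d^{k+1}}\Big).
$$

The last fraction is monotone in $\ell$, so it is at most $M/d^{k+1}+M/d^2$. Moreover,
$$
\frac M{d^{k+1}}=d^{\kappa-k-1+o(1)},\qquad \frac{\mu_0M}{d^2}=n^{1-\beta-2c\ln2+o(1)},
$$
and both exponents are negative. For small $\varepsilon$ there is thus $\eta>0$ such that $B_\ell\le n^{-\eta}$ for all $\ell\le\varepsilon d$, and $B_\ell=O(\mu_0n^{-\eta})$ for each fixed $\ell$. Splitting the sum at a large constant gives $\sum_\ell B_\ell^{\,\ell}=o(\mu_0)$.

*Distant competitors: $\ell>\varepsilon d$.* On $\mathcal R$ we have $g=N(2^{\ell/d-1}-\frac12+o(1))$. Since $rj\ge g-2L$, the ratio $\alpha=j/d$ is bounded away from zero. Put $y=2^{-\alpha}\ge\frac12$. As $j\le\ell$, we have $g\ge N\big((1-y)/(2y)-o(1)\big)$.

In each layer, replace the $j$ random choices by a Poisson number of choices with mean $j$. Tests are then missed independently, each with probability $y+o(1)$. Returning to exactly $j$ choices costs a factor at most $(e\sqrt j)^r=2^{o(N)}$. Choosing the exceptional results also costs $2^{o(N)}$. Hence a fixed pair $(U,J)$ gives a competitor with probability at most
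$$
2^{o(N)}\,y^{N/2}(1-y)^{N(1-y)/(2y)}\le2^{-\alpha N+o(N)},
$$
because $(1-y)^{1-y}\le y^y$ for $y\ge\frac12$.

The number of pairs with this value of $j$ is at most $2^d\binom nj=2^{\alpha N(1-\beta)/c+o(N)}$. Since $c>1-\beta$, the total contribution is negligible. $\Box$

### 4.2 Nearly doubly regular designs

Call an item *possible* if all its tests are positive. The DD decoder [2] declares an item defective if it is the only possible item in some test.

**Theorem 4.** *Assume (2.1) with $\beta>1/2$, and let $L=0$. Consider any design in which every item lies in $r$ tests, every test has $nr/N+O(1)$ items, and any two items share at most one test. With probability at least $1-(1+o(1))(1-e^{-\mu_0})$, the DD decoder returns $T$ and $T$ has no competitor.*

Such designs are easy to write down, in the manner of [11]. Number the items $0,\dots,n-1$ and write each as $x+vy$ with $0\le x<v$. In layer $t=0,\dots,r-1$, put this item into test $x+ty\pmod v$. Every test has $n/v+O(1)=nr/N+O(1)$ items. If two items met in two layers, then $v$ would divide a non-zero product $(t-t')(y-y')$. This is impossible, since $rn/v<v$ for large $n$.

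**Proof.** We may assume that $\mu_0=O(1)$. Let $H_a$ be the event that $a$ is defective and each of its tests contains another possible item. If no $H_a$ occurs, then DD returns $T$, and every set with the same results contains $T$.

The events $H_a$ are increasing. At a negligible cost we may therefore replace $T$ by a $p$-random set $S$ with $p=(1+d^{-1/3})d/n$. By the Harris inequality, it suffices to prove that
$$
\Pr(H_a\mid a\in S)\le(1+o(1))2^{-\Delta}. \tag{4.3}
$$
The tests of $a$ are disjoint apart from $a$. By (4.1), $a$ has no private test with probability $(1+o(1))2^{-\Delta}$.

Fix a large constant $t_0$. Suppose that $H_a$ occurs and $a$ has $g\ge1$ private tests. Put $t=\min\{g,t_0\}$. Choose $t$ private tests, and in each of them a possible item other than $a$. These items $b_1,\dots,b_t$ are distinct and lie outside $S$.

The set $S\setminus\{a,b_1,\dots,b_t\}$ hits all $tr-O(1)$ tests that contain some $b_i$ but not $a$. If $g\le t_0$, it also hits the $r-g$ non-private tests of $a$.

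Any two of these tests share at most one item, so only $O(\Delta^2)$ items lie in more than one of them. Each item other than $a,b_1,\dots,b_t$ lies in at most $t+1$ of them. Condition on the status of the shared items. The probability that all these tests are hit then exceeds the product of their individual probabilities by a factor at most
$$
(1+3^{t+1}p)^{O(\Delta^2)}=1+o(1).
$$
By (4.1), this probability is $O(2^{-(t+1)\Delta})$ when $g\le t_0$, and $O(2^{-t_0\Delta})$ when $g>t_0$.

There are $O((\Delta n/d)^t)$ choices of the tests and items. Put $\omega=\Delta(n/d)2^{-\Delta}$. Then $\omega=O(\Delta n/d^2)$, which is at most a negative power of $n$. The total contribution of $g\ge1$ is $O(\omega2^{-\Delta}+\omega^{t_0})$. For large $t_0$ this is $o(2^{-\Delta})$, which proves (4.3). $\Box$

## 5 Asymptotic results

### 5.1 Proof of Theorem 1

The upper bounds follow from Theorem 3, since some realization of the random design is at least as good as the average. In part (a) we take $k=0$, and in part (b) we take $L=0$.

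If $a\in T$ is $2L$-weak, then $T\setminus\{a\}$ is a competitor. So Theorem 2 gives the lower bound in (a).

For (b), the sets recovered correctly by a deterministic decoder have different result vectors. By Theorem 2 and Lemma 1, for each fixed $j\ge0$,
$$
\gamma_{\rm dec}\ge(1-o(1))(1-e^{-\mu_j})-O(dN^j/n).
$$
Pass to a subsequence on which $\mu_0$ is bounded or tends to infinity. If $\mu_0\to\infty$, the choice $j=0$ gives $\gamma_{\rm dec}\to1$, as required. Otherwise take $j=k$. Then $\mu_k\le n^{o(1)}$ and
$$
dN^k/n=\mu_k\,d^{\,k-\kappa+o(1)}=o(1-e^{-\mu_k}).
$$
Since $\gamma_{\rm dec}\le\gamma_0$, the proof is complete. $\Box$

### 5.2 The optimal number of tests, with and without lies

Let $N_\gamma$ be the least $N$ for which $\gamma_L\le\gamma$.

**Corollary 1.** *Fix $0<\gamma<1$ and let $d=n^{\beta+o(1)}$. If $1/2<\beta<1$, fix $L\ge0$ and put $K=2L$. If $\beta_0<\beta<1/2$, let $L=0$ and put $K=1$. Then*
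$$
N_\gamma=\frac d{\ln^22}\Big[\ln d+K\ln\log_2d-\ln K!-\ln\ln\frac1{1-\gamma}+o(1)\Big].
$$
*For $L=0$, the same expansion holds with $\gamma_{\rm dec}$ in place of $\gamma_0$.*

**Proof.** Fix a real $x$ and let
$$
N=\Big\lfloor\frac d{\ln^22}\big(\ln d+K\ln\log_2d-\ln K!+x\big)\Big\rfloor .
$$
Then $c=\beta/\ln2>1-\beta$ and $\kappa=(1-\beta)/\beta$. So $\kappa\in(0,1)$ in the first case and $\kappa\in(1,2)$ in the second. Also $\mu_K\to e^{-x}$. By Theorem 1, the optimal success probability tends to $\exp(-e^{-x})$. This probability is non-decreasing in $N$, and the expansion follows. $\Box$

Terms of order $\log\log n$ caused by lies appear in the existence bounds of [14, 18] for fixed $d$. Corollary 1 shows that for $\beta>1/2$ no design avoids such a term: each lie costs $(2+o(1))\,d\ln\ln d/\ln^22$ tests.

### 5.3 Cases not covered

If $\kappa$ is a positive integer, the same proofs place $\gamma_0$ between $1-e^{-\mu_{\kappa-1}}$ and $1-e^{-\mu_\kappa}$, up to factors $1+o(1)$. They do not describe the crossover. The case $\beta=1/2$ with fixed $\gamma$ is of this kind.

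For $\beta\le\beta_0$, Theorem 1 gives the asymptotics of the vanishing failure probability above the counting bound, but not the window for fixed $\gamma$. We also leave open the asymptotics of $\gamma_{\rm dec}$ for $\kappa\le0$, and of $\gamma_L$ for $L\ge1$ and $\kappa\ge1$.

## Appendix A: Proofs

### Proof of Lemma 2

First let $r=1$. Write $X=X_1$, $z=z_1$, $s=|X|$, $\xi=|S\cap X|$ and $q=\Pr\{\xi=0\}$. We construct a set $S^*$ with $S\subset S^*\subset S\cup\{z\}$ whose law is that of $S$ conditioned to hit $X$.

For $j\ge1$ we have $\binom s{t+j}/\binom st\le\frac{s-t}s\binom sj$. Multiply by $(p/(1-p))^j$ and sum over $j$. This gives
$$
\phi_t:=\frac q{1-q}\Pr\{\xi>t\}\le\frac{s-t}s\Pr\{\xi=t\}=\Pr\{\xi=t,\ z\notin S\}.
$$
On the event on the right, add $z$ to $S$ with a probability depending only on $t$, chosen so that this move has total probability $\phi_t$. Call the result $S^*$.

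Since $\phi_0=q$, the set $S^*$ always hits $X$. For $t\ge1$,
$$
\Pr\{|S^*\cap X|=t\}=\Pr\{\xi=t\}-\phi_t+\phi_{t-1}=\frac{\Pr\{\xi=t\}}{1-q}.
$$
The construction is symmetric within $X$ and independent of $S\setminus X$. So $S^*$ has the required law. Since $I$ and $G$ are increasing,
$$
\Pr\{S\in I\setminus G,\ S\text{ hits }X\}=(1-q)\Pr\{S^*\in I\setminus G\}\ge(1-q)\Pr\{S\in I,\ S\cup\{z\}\notin G\}.
$$

For general $r$, apply this to $X_r$, adding to $I$ the requirement that $X_1,\dots,X_{r-1}$ be hit. Then condition on $z_r$ and use induction with the increasing family $\{S:S\cup\{z_r\}\in G\}$. $\Box$

### Proof of Lemma 3

Require $x\in S$, and apply the Harris inequality to the sets not containing $x$. This gives $e^\rho\ge p(3/2)^{\nu(x)}$, which is the first assertion.

For the second, let $U=\{x:\nu(x)\ge2\}$. Let $\varepsilon$ be a small absolute constant and take $\delta_0=\varepsilon$. Write $S=S_1\cup S_2$, where $S_1$ is an $\varepsilon p$-random subset of $U$, and $S_2$ is independent of $S_1$ and has independent coordinates. Put
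$$
\varepsilon_t=\varepsilon p|X_t\cap U|\le\varepsilon,\qquad Y_t=\frac{\Pr\{S\text{ hits }X_t\mid S_1\}}{1-q_t}.
$$
The Harris inequality for $S_2$ gives $\mathbb E\prod_tY_t\le e^\rho$.

The set $S_1$ hits $X_t$ with probability $h_t=\varepsilon_t(1+O(\varepsilon))$. When it does, $\ln Y_t=\ln2+O(\varepsilon)$. Otherwise,
$$
\ln Y_t=\ln\frac{1-q_t/(1-h_t)}{1-q_t}=-\varepsilon_t(1+O(\varepsilon)).
$$

Now change the law of $S_1$ by doubling its density to $2\varepsilon p$. Under the new law, $\ln Y_t$ has mean $\varepsilon_t(2\ln2-1+O(\varepsilon))$. The relative entropy of the new law with respect to the old one is $\varepsilon p|U|(2\ln2-1+O(\varepsilon))$. Moreover, $\varepsilon p|U|\le\frac12\sum_t\varepsilon_t$.

By Jensen's inequality, $\ln\mathbb E\prod_tY_t$ is at least the new mean of $\sum_t\ln Y_t$ minus this relative entropy. Hence
$$
\rho\ge\big(\ln2-\tfrac12-O(\varepsilon)\big)\sum_t\varepsilon_t .
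$$
The bracket is positive for small $\varepsilon$, and $\sum_t\varepsilon_t=\varepsilon p\sum_{x\in U}\nu(x)$. $\Box$

### Proof of Lemma 4

We may assume that the probability to be bounded is positive. Order the indices and fix $a$. Let $F$ be the event that no $E_b$ occurs with $b<a$ and $b\not\sim a$. Let $G$ be the event that some $E_b$ occurs with $b<a$ and $b\sim a$.

The event $F$ is decreasing and independent of $E_a$, while $E_a\cap G$ is increasing. By the Harris inequality,
$$
\Pr(E_a\mid F\cap G^c)\ge\Pr(E_a\cap G^c\mid F)=\Pr(E_a)-\Pr(E_a\cap G\mid F)\ge\Pr(E_a\cap G^c)\ge\Pr(E_a^*).
$$
So the probability that no $E_a$ occurs is at most $\prod_a(1-\Pr(E_a^*))$. $\Box$

## References

1. M. Aldridge. Individual testing is optimal for nonadaptive group testing in the linear regime. *IEEE Trans. Inf. Theory* 65 (2019).
2. M. Aldridge, L. Baldassini, O. Johnson. Group testing algorithms: bounds and simulations. *IEEE Trans. Inf. Theory* 60 (2014).
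3. M. Aldridge, O. Johnson, J. Scarlett. *Group Testing: An Information Theory Perspective*, 2nd ed., 2026. arXiv:1902.06002.
4. W. H. Bay, E. Price, J. Scarlett. Optimal non-adaptive probabilistic group testing in general sparsity regimes. arXiv:2006.01325.
5. R. Boppana, J. Spencer. A useful elementary correlation inequality. *J. Combin. Theory Ser. A* 50 (1989).
6. A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, P. Loick. Information-theoretic and algorithmic thresholds for group testing. *IEEE Trans. Inf. Theory* 66 (2020).
7. A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, P. Loick. Optimal group testing. *Combin. Probab. Comput.* 30 (2021). arXiv:1911.02287.
8. P. Erdős, P. Frankl, Z. Füredi. Families of finite sets in which no set is covered by the union of $r$ others. *Israel J. Math.* 51 (1985).
9. T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56 (1960).
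10. O. Johnson, M. Aldridge, J. Scarlett. Performance of group testing algorithms with near-constant tests per item. *IEEE Trans. Inf. Theory* 65 (2019).
11. W. H. Kautz, R. C. Singleton. Nonrandom binary superimposed codes. *IEEE Trans. Inf. Theory* 10 (1964).
12. C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, Cambridge University Press, 1989.
13. M. Mézard, M. Tarzia, C. Toninelli. Group testing with random pools: phase transitions and optimal strategy. *J. Stat. Phys.* 131 (2008).
14. J. Noonan, A. Zhigljavsky. Random and quasi-random designs in group testing. arXiv:2101.06130.
15. O. Riordan, L. Warnke. The Janson inequalities for general up-sets. *Random Structures Algorithms* 46 (2015).
16. N. Tan, W. Tan, J. Scarlett. Performance bounds for group testing with doubly-regular designs. *IEEE Trans. Inf. Theory* 69 (2023).
17. T.-K. Tran, J. Scarlett. Improved constants in the Kautz–Singleton construction for probabilistic group testing. arXiv:2611.25468.
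18. A. Zhigljavsky. Nonadaptive group testing with lies: probabilistic existence theorems. *J. Statist. Plann. Inference* 140 (2010).
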